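# Error bounds and the size of the solution set for strongly pseudomonotone generalized mixed vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen, Xu and Dong proved an error bound for the generalized mixed vector equilibrium problem under hypotheses that force the solution to be unique, and asked what can be done for larger solution sets. We show that their inequality holds, with an optimal constant and without a common solution, for strongly pseudomonotone criteria that are upper semicontinuous in the first variable and convex in the second. We then determine how far from a singleton the solution set can be. Suppose that there are $m\ge2$ criteria with modulus $\kappa$ and with subgradients bounded by $M$ on the solution set, and let $t=M/(\kappa\varepsilon)\ge1$. The largest possible number of $\varepsilon$-separated solutions, over all dimensions, is
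$$\exp\Big(\Theta\big(t^2\log(1+\sqrt m/t)\big)\Big),$$
with absolute implied constants. For two criteria it is $\exp((\pi/\sqrt8+o(1))t)$ as $t\to\infty$. The lower bounds are attained by vector variational inequalities with real-analytic operators. For a fixed number of strongly monotone criteria, the count is only polynomial in $t$.

**Keywords:** error bound; scalar gap function; generalized mixed vector equilibrium; strong pseudomonotonicity; metric entropy

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] contains optimization problems and variational inequalities. Its vector version models several conflicting criteria. A scalar problem with strongly monotone data has at most one solution, whereas a vector problem usually has a continuum of them.

Error bounds estimate the distance to this solution set by a gap function. For vector variational inequalities they were studied by Charitha and Dutta [2], Li and Mastroeni [3], and Sun and Chai [4]. Zhang *et al.* [5] treated the generalized mixed vector equilibrium problem (GMVE) with strongly monotone operators. They assumed that all component problems have a common solution $x_0$, and obtained
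$$\|x-x_0\|\le \mathrm{const}\cdot\sqrt{\vartheta_\alpha(x)}$$
for a gap function $\vartheta_\alpha$. They observed that the solution set is then $\{x_0\}$, and asked for error bounds that allow larger solution sets.

For strongly convex vector optimization, such bounds are given by Dutta *et al.* [6] and Tanabe *et al.* [7]. In that setting, and for strongly monotone vector variational inequalities [8], each weighted sum of the criteria has one solution, so the weights parametrize the solution set. Strong pseudomonotonicity is a weaker hypothesis. It yields error bounds for scalar variational inequalities [9], and a related notion yields stability of vector equilibria [10]. It is not preserved by sums, however, and the parametrization is lost.

In this paper we determine how much of the result of [5] survives for strongly pseudomonotone criteria without a common solution, under the convexity and semicontinuity conditions of Definition 2.1. The error bound survives (Theorem 3.1). Our main results concern the single point $x_0$. At accuracy $\varepsilon$ it must be replaced by a list of points, and we find the logarithm of the worst-case length of this list up to absolute constants (Theorems 3.2 and 3.3, Corollary 3.1). With $t$ as in the abstract, the length is $\exp(\Theta(t\sqrt m))$ for $2\le m\le t^2$. For two criteria we find the exact exponential rate (Theorem 3.4). The upper bounds do not depend on the dimension, while the dimension of the examples grows with the parameters. We know of no earlier estimate of this kind for strongly pseudomonotone vector problems.

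Several tools come from elsewhere. Lemma 3.1 is a fixed point argument in the style of Fan [11], related to core existence for non-ordered preferences [12]. The upper bound uses Maurey's sampling method [13] and zonoid trimmed regions [14]. It also trades entropy for concentration, an idea found in a different form in Eldan [15]. The examples use interpolation in the spirit of Afriat [16] and the logarithmic growth of triangular truncation [17]. Example 3.2 is the classical packing of a simplex; see [18].

Section 2 fixes the notation and the class of problems. Section 3 contains the error bound, the upper estimate, the examples, and the case of two criteria.

## 2 Mathematical preliminaries

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line. Given $F_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$, $A_i:\mathbb R^n\to\mathbb R^n$ and $g_i:\mathbb R^n\to\mathbb R$, put
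$$f_i(x,y)=F_i(x,y)+\langle A_i(x),y-x\rangle+g_i(y)-g_i(x),\qquad i=1,\dots,m.$$
Problem (GMVE) asks for $x\in K$ such that
$$\max_{1\le i\le m}f_i(x,y)\ge0,\qquad\forall y\in K.$$
Its solution set is denoted by $S$. When all $F_i$ and $g_i$ vanish, it is the vector variational inequality (VVI).

**Definition 2.1** The problem is *admissible with modulus* $\kappa>0$ if the following hold for every $i$.

- (H1) For $x\in K$, the function $f_i(x,\cdot)$ is convex on $\mathbb R^n$ and $f_i(x,x)=0$.
- (H2) For $y\in K$, the function $f_i(\cdot,y)$ is upper semicontinuous on $K$.
- (H3) $f_i$ is strongly pseudomonotone: for $x,y\in K$,
$$f_i(x,y)\ge0\ \Longrightarrow\ f_i(y,x)\le-\kappa\|x-y\|^2.$$

Let $\partial_i(x)$ be the subdifferential of $f_i(x,\cdot)$ at $x\in K$. It is nonempty, and
$$\langle v,y-x\rangle\le f_i(x,y)\qquad\text{for }v\in\partial_i(x).\tag{1}$$

**Definition 2.2** The problem has *bound* $M>0$ if $\|v\|\le M$ for all $x\in S$, all $i$ and all $v\in\partial_i(x)$. For (VVI), this means that $\|A_i\|\le M$ on $S$.

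**Definition 2.3** A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. Let $N_m(t)$ be the supremum of the cardinalities of finite $\varepsilon$-separated subsets of $S$. The supremum is over all $n$, all admissible problems with $m$ criteria, modulus $\kappa$ and bound $M$, and all $\varepsilon>0$ with $M/(\kappa\varepsilon)\le t$.

The number $N_m(t)$ is nondecreasing in $t$. It is also nondecreasing in $m$, since criteria may be repeated. Replacing $f_i(x,y)$ by
$$f_i(x_0+\rho x,\,x_0+\rho y)/(M\rho)\tag{2}$$
divides distances by $\rho$ and gives a problem with bound $1$ and modulus $\kappa\rho/M$.

We write
$$\Psi(m,t)=t^2\log(1+\sqrt m/t).$$
Concavity of the logarithm gives
$$(\log2)\,t\min\{\sqrt m,t\}\le\Psi(m,t)\le t\sqrt m,\qquad \Psi(m,\theta t)\le\theta\,\Psi(m,t)\quad(0<\theta\le1).\tag{3}$$
Finally, $\Delta$ is the set of probability vectors in $\mathbb R^m$, and $\Delta_k$ consists of those whose entries are multiples of $1/k$.

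## 3 Main results

For $\alpha>0$, the gap function of [5] is
$$\vartheta_\alpha(x)=\sup_{y\in K}\Big\{\min_{1\le i\le m}\{-f_i(x,y)\}-\alpha\varphi(x,y)\Big\},$$
where $\beta\|x-y\|^2\le\varphi(x,y)\le(\gamma-\beta)\|x-y\|^2$ and $\gamma\ge2\beta>0$. It vanishes on $S$. The proof in [5] tests this supremum at the common solution. The next lemma provides a substitute that depends on $x$.

**Lemma 3.1** *Let the problem be admissible with modulus $\kappa$. For every $x\in K$ there is $z\in S$ such that*
$$f_i(x,z)\le-\kappa\|x-z\|^2,\qquad i=1,\dots,m.\tag{4}$$

*Proof* Take $v\in\partial_1(x)$ and $\rho>\|v\|/\kappa$, and let $K'=\{y\in K:\|y-x\|\le\rho\}$. By (H2), the sets
$$U_*=\{z\in K':f_i(z,x)<0\text{ for some }i\},\qquad U_y=\{z\in K':f_i(z,y)<0\text{ for all }i\}\quad(y\in K')$$
are open in $K'$.

Suppose that they cover $K'$. Choose a partition of unity $\pi_*,\pi_1,\dots,\pi_l$ subordinate to a finite subcover $U_*,U_{y_1},\dots,U_{y_l}$. Brouwer's theorem gives a point
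$$z=\pi_*(z)x+\sum_j\pi_j(z)y_j.$$
If $\pi_*(z)>0$, choose $i$ with $f_i(z,x)<0$; otherwise choose any $i$. Then $f_i(z,\cdot)$ is negative at every point that has positive weight in this combination. Convexity gives $f_i(z,z)<0$, a contradiction.

Hence some $z\in K'$ lies in none of these sets. Since $z\notin U_*$, (H3) gives (4). By (1) and (4), $\|x-z\|\le\|v\|/\kappa<\rho$. If some $y\in K$ had $f_i(z,y)<0$ for all $i$, the same would hold at the points of $(z,y]$ close to $z$. These lie in $K'$, which contradicts the choice of $z$. Thus $z\in S$. □

We shall also apply the lemma to a single criterion on a nonempty compact convex set $Q\subseteq K$. It then gives the classical fact that
$$\text{for each }i\text{ there is }z\in Q\text{ with }f_i(z,y)\ge0\text{ for all }y\in Q.\tag{5}$$

**Theorem 3.1** *Let the problem be admissible with modulus $\kappa$, and let $\alpha>0$. Put*
$$c_\alpha=\max_{0\le\theta\le1}\{\kappa\theta-\alpha(\gamma-\beta)\theta^2\}>0.$$
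*Then $S\neq\emptyset$, and*
$$d(x,S)\le\sqrt{\vartheta_\alpha(x)/c_\alpha}\qquad\text{for all }x\in K.$$
*No larger constant depending only on $\kappa,\alpha,\beta,\gamma$ can replace $c_\alpha$.*

*Proof* Take $z$ from Lemma 3.1 and put $y=x+\theta(z-x)$. By convexity, $-f_i(x,y)\ge\kappa\theta\|x-z\|^2$ for all $i$. Maximizing over $\theta$ gives $\vartheta_\alpha(x)\ge c_\alpha\|x-z\|^2$. Equality holds for (VVI) with $K=[0,\infty)$, $A_i(x)=\kappa x$ and $\varphi(x,y)=(\gamma-\beta)(x-y)^2$. □

We now turn to the size of $S$.

**Lemma 3.2** *Let the problem be admissible with modulus $\kappa$ and bound $M$. Then $\operatorname{diam}S\le M/\kappa$. For each $x\in S$ there are $v_i(x)\in\partial_i(x)$ and $\lambda(x)\in\Delta$ with*
$$\sum_i\lambda_i(x)\langle v_i(x),x-y\rangle\le0,\qquad\forall y\in K.\tag{6}$$
*For each integer $k\ge1$ there is also $\mu(x)\in\Delta_k$ with*
$$\sum_i\mu_i(x)\langle v_i(x),x-y\rangle\le M\|x-y\|/\sqrt k,\qquad\forall y\in K.\tag{7}$$

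*Proof* If $x,y\in S$, then $f_i(y,x)\ge0$ for some $i$. Hence $\kappa\|x-y\|^2\le-f_i(x,y)\le M\|x-y\|$.

A solution $x$ minimizes the finite convex function $\max_if_i(x,\cdot)$ over $K$. The optimality condition for this minimum is (6).

Draw $k$ indices independently with law $\lambda(x)$, and let $\mu$ be their empirical distribution. The expectation of $\|\sum_i(\mu_i-\lambda_i(x))v_i(x)\|^2$ is at most $M^2/k$. Some outcome therefore satisfies (7). □

The following lemma is the main step in the upper bound. If there are too many solutions, we construct a probability measure on them under which every criterion is strictly monotone on average. This will contradict (7).

**Lemma 3.3** *Let $m\ge2$ and $t\ge1/2$, and let the problem be admissible with modulus $1/t$ and bound $1$. If a finite $\frac12$-separated set $X\subseteq S$ lies in the closed unit ball, then $\log|X|\le C\Psi(m,t)$.*

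*Proof* Put $k=\lceil(128t)^2\rceil$ and partition $X$ according to the value of $\mu(x)\in\Delta_k$. Let $X'$ be one class, with value $\mu$. Let $I$ be the support of $\mu$, and put $m'=|I|\le\min\{m,k\}$. Set
$$\eta=2^{-14}/t,\qquad\sigma^2=\eta/\sqrt{m'},\qquad\tau^2=\eta\sqrt{m'},$$
so that $\sigma\tau=\eta$. We claim that
$$|X'|<8\exp(\sqrt{m'}/\eta).\tag{8}$$
Suppose that (8) fails.

*Step 1: a concentrated measure with small atoms.* For parameters $p,w_i\in\mathbb R^n$ and $b_i\in\mathbb R$ ($i\in I$), define functions of $x\in X'$ by
$$\xi=\frac{x-p}{\sigma},\qquad\omega_i=\frac{v_i(x)-w_i}{\tau},\qquad\zeta_i=\frac{\langle w_i,x\rangle-b_i}{\eta},$$
and put
$$Z=\sum_{x\in X'}\exp\Big(-\tfrac12\|\xi\|^2-\tfrac12\sum_{i\in I}\big(\|\omega_i\|^2+\zeta_i^2\big)\Big).$$
As a function of the parameters, $Z$ is positive and continuous and tends to zero at infinity. Fix parameters that maximize it. Comparison with the zero parameters gives
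$$Z\ge|X'|\exp\Big(-\frac1{2\sigma^2}-\frac{m'}{2\tau^2}\Big)=|X'|\exp(-\sqrt{m'}/\eta)\ge8.$$

Let $\nu$ be the probability measure on $X'$ proportional to the summands of $Z$, with expectation $\mathbb E$. Every summand is at most $1$, so every atom of $\nu$ is at most $1/8$. Differentiation in $p$ and $b_i$ gives $p=\mathbb Ex$ and $b_i=\langle w_i,p\rangle$. In particular, $p\in K$ and $\|p\|\le1$.

Fix $i\in I$ and a unit vector $u$. Consider the five changes of parameters
$$p\mapsto p\pm\sigma u,\qquad b_i\mapsto b_i\pm\eta,\qquad(w_i,b_i)\mapsto(w_i+\tau u,\ b_i+\tau\langle u,p\rangle).$$
The last one sends $\omega_i$ to $\omega_i-u$ and $\zeta_i$ to $\zeta_i+\langle u,\xi\rangle$. None of these changes increases $Z$. Therefore $\mathbb E\exp(Y)\le\sqrt e$ for each of the five random variables
$$Y=\pm\langle u,\xi\rangle,\qquad Y=\pm\zeta_i,\qquad Y=\langle u,\omega_i\rangle-\zeta_i\langle u,\xi\rangle-\tfrac12\langle u,\xi\rangle^2.\tag{9}$$

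*Step 2: the use of pseudomonotonicity.* Put $r_i(x)=\langle v_i(x),x-p\rangle$. We show that every nonempty $E\subseteq X'$, with $q=\nu(E)$, satisfies
$$\max_Er_i\ \ge\ \frac1{16t}\mathbf 1_{\{q\ge1/2\}}-2\eta L^3,\qquad\text{where }L=\log(40/q).\tag{10}$$

Let $Q$ be the set of barycenters of probability measures $\nu'$ on $E$ with $\nu'\le(2/q)\nu$. It is a nonempty compact convex subset of $K$. Take $z\in Q$ as in (5).

The set $\{x\in E:f_i(z,x)<0\}$ has measure less than $q/2$. Otherwise its barycenter would lie in $Q$, and $f_i(z,\cdot)$ would be negative there. By (H3) and (1), it follows that
$$\langle v_i(x),x-z\rangle\ge\|x-z\|^2/t\tag{11}$$
on a subset of $E$ of measure greater than $q/2$.

Choose the unit vector $u$ so that $p-z=\|p-z\|u$. Let $\nu'\le(2/q)\nu$ be a probability measure with barycenter $z$. By Jensen's inequality, the $\nu'$-mean of each variable in (9) is at most $\log(2\sqrt e/q)\le L$. Applied to $-\langle u,\xi\rangle$ and $-\zeta_i$, this gives
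$$\|p-z\|\le\sigma L,\qquad\langle w_i,p-z\rangle\le\eta L.$$

By Markov's inequality, the set where some variable in (9) exceeds $L$ has measure at most $5\sqrt e\,q/40<q/4$. So there is $E'\subseteq E$ with $\nu(E')>q/4$ on which (11) holds and all five variables are at most $L$. On $E'$ we have $\langle u,\omega_i\rangle\le L+\frac32L^2$. Since $L>3$,
$$\langle v_i(x),p-z\rangle=\langle w_i,p-z\rangle+\tau\|p-z\|\langle u,\omega_i\rangle\le\eta\big(L+L^2+\tfrac32L^3\big)\le2\eta L^3.$$
Together with (11), this yields
$$r_i(x)\ge\|x-z\|^2/t-2\eta L^3\qquad\text{for }x\in E'.$$
If $q\ge1/2$, then $\nu(E')>1/8$, so $E'$ contains two points. One of them is at distance at least $1/4$ from $z$. This proves (10).

*Step 3: averaging.* The right side of (10) is nondecreasing in $q$. Applying (10) to the sublevel sets of $r_i$ shows that this function of $q$ is a lower bound for the quantile function of $r_i$. Since $\int_0^1\log^3(40/q)\,dq<120$, we obtain
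$$\mathbb Er_i\ge\frac1{32t}-240\eta>\frac1{64t}\qquad\text{for every }i\in I.$$
On the other hand, (7) with $y=p$ gives $\sum_i\mu_ir_i\le2/\sqrt k\le1/(64t)$ on $X'$. This contradiction proves (8).

There are at most $\binom{m+k}k$ classes, and
$$\log\binom{m+k}k\le k\log\Big(1+\frac mk\Big)+m\log\Big(1+\frac km\Big)\le2k\log\big(1+\sqrt{m/k}\big)+\min\{k,2\sqrt{mk}\}.$$
Since $t^2\le k\le Ct^2$, (3) shows that both this quantity and $\log8+\sqrt{m'}/\eta$ are at most $C\Psi(m,t)$. □

**Theorem 3.2** *For all $m\ge2$ and $t\ge1$,*
$$\log N_m(t)\le C\,t^2\log(1+\sqrt m/t).$$

*Proof* Let $X_0\subseteq S$ be finite, nonempty and $\varepsilon$-separated. By increasing $M$, we may assume that $M/(\kappa\varepsilon)=t$. For $j\ge1$, let $X_j$ be a maximal $2^j\varepsilon$-separated subset of $X_{j-1}$. Let $J$ be the least integer with $2^J>t$. By Lemma 3.2, $|X_J|=1$.

The balls of radius $2^j\varepsilon$ centered at the points of $X_j$ cover $X_{j-1}$. For $j\le J$, rescale each ball by (2) and apply Lemma 3.3 with parameter $2^{-j}t\ge1/2$. By (3),
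$$\log|X_{j-1}|-\log|X_j|\le C\Psi(m,2^{-j}t)\le C2^{-j}\Psi(m,t).$$
Summing over $j$ completes the proof. □

For the lower bounds, we turn finite configurations of vectors into variational inequalities.

**Lemma 3.4** *Let $X\subset\mathbb R^n$ be finite, nonempty and $1$-separated, with diameter at most $D$. Let $v_1,\dots,v_m:X\to\mathbb R^n$ satisfy $\|v_i\|\le1$ and $\sum_iv_i=0$. Let $\kappa>0$, and suppose that for each $i$ there is a linear order on $X$ such that*
$$\langle v_i(x),x-y\rangle>\kappa\|x-y\|^2\qquad\text{whenever }y\text{ precedes }x.$$
*Then $N_m(t)\ge|X|$ for every $t>\kappa^{-1}+2D$. This is witnessed by a (VVI) on $K=\operatorname{conv}X$ with real-analytic operators.*

*Proof* Fix $i$ and list $X$ as $x_1,\dots,x_N$ in the corresponding order. Put
$$q_j(y)=\langle v_i(x_j),y-x_j\rangle+\kappa\|y-x_j\|^2.$$
Then $q_j(x_j)=0$, and $q_j(x_l)<0$ for $l<j$.

Given $\delta>0$, define $\theta_j=c_j\exp(b_jq_j)$ successively for $j=1,\dots,N$. First take $c_j>0$ so large that $\theta_l(x_j)\le\delta c_j$ for all $l<j$. Then take $b_j>0$ so large that $\theta_j(x_l)\le\delta c_l$ for all $l<j$. Set
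$$A_i=\frac{\sum_j\theta_j\nabla q_j}{\sum_j\theta_j}.$$
This operator is real-analytic and satisfies $\|A_i\|\le1+2\kappa D$ on $K$. Moreover, $A_i\to v_i$ on $X$ as $\delta\to0$.

Let $U=\sum_j\theta_j/b_j$. Convexity of the exponential gives
$$U(y)-U(x)\ge\sum_j\theta_j(x)\big(q_j(y)-q_j(x)\big)=\Big(\sum_j\theta_j(x)\Big)\big(\langle A_i(x),y-x\rangle+\kappa\|y-x\|^2\big).$$
If $\langle A_i(x),y-x\rangle\ge0$, then $U(y)\ge U(x)$. The same inequality with $x$ and $y$ interchanged then gives $\langle A_i(y),x-y\rangle\le-\kappa\|x-y\|^2$. Thus the problem is admissible with modulus $\kappa$ and bound $1+2\kappa D$.

For $x\in X$, take $z\in S$ from Lemma 3.1. Summing (4) over $i$ gives
$$\|x-z\|\le\frac1{m\kappa}\Big\|\sum_iA_i(x)\Big\|,$$
which tends to zero with $\delta$. So for any $\varepsilon<1$ and all small $\delta$, the set $S$ contains an $\varepsilon$-separated set of $|X|$ points. □

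For the next two examples, fix integers $s\ge4$ and $k\ge1$, and order $\Omega=\{0,1\}^s$ lexicographically. Let $\mathcal C$ be a maximal subset of $\Omega^k$ in which any two elements differ in at least $k/2$ of their $k$ entries. Each element of $\Omega^k$ has at most $2^k2^{sk/2}$ elements at Hamming distance less than $k/2$. Hence $|\mathcal C|\ge2^{sk/2-k}\ge2^{sk/4}$.

**Example 3.1** Take an orthonormal system consisting of vectors $e_u$, indexed by the nonempty binary words $u$ of length at most $s$, and vectors $e'_j$ for $j\in\Omega$. Put
$$w_j=e'_j+s^{-1/2}\sum_{u\text{ a nonempty prefix of }j}e_u,\qquad a_j=s^{-1/2}\sum_{u:\ u0\text{ a prefix of }j}e_{u1}.$$
Then $\|a_j\|\le1$ and $\langle a_j,w_{j'}\rangle=s^{-1}\mathbf 1_{\{j<j'\}}$. Also, $2\le\|w_j-w_{j'}\|^2\le4$ for $j\ne j'$.

Extend each $p\in\mathcal C$ to $2k$ entries by letting $p_{k+l}$ be the bitwise complement of $p_l$. Complementation reverses the order. So for distinct $p,p'\in\mathcal C$, at least $k/2$ indices $l\le2k$ satisfy $p_l<p'_l$. The points
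$$x_p=(2k)^{-1/2}(w_{p_1},\dots,w_{p_{2k}})$$
have mutual distances between $1$ and $2$.

Let $b_l(p)$ have $a_{p_l}$ in block $l$ and zero in the other blocks. Define
$$v_i(x_p)=b_i(p)-\frac1{2k}\sum_{l=1}^{2k}b_l(p),\qquad i=1,\dots,2k.$$
These vectors sum to zero. They have norm at most $1$, because the $b_l(p)$ are orthogonal. We have
$$\langle b_l(p),x_{p'}-x_p\rangle=\frac{\mathbf 1_{\{p_l<p'_l\}}}{s\sqrt{2k}}.$$
Consequently, if $p'\neq p$ and $p'_i\le p_i$, then
$$\langle v_i(x_p),x_p-x_{p'}\rangle\ge\frac1{4s\sqrt{2k}}>\frac{\|x_p-x_{p'}\|^2}{23s\sqrt k}.$$
For criterion $i$, order the points by $p_i$ and break ties arbitrarily. Lemma 3.4 gives
$$N_{2k}\big(25s\sqrt k\big)\ge2^{sk/4}.\tag{12}$$

**Example 3.2** Let $K=\operatorname{conv}\{e_1,\dots,e_m\}\subset\mathbb R^m$ and $A_i(x)=x-e_i$. This (VVI) has modulus $1$, bound $\sqrt2$ and solution set $K$. The vertices show that $N_m(1)\ge m$.

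If $m=k2^s$, index the vertices by the pairs $(l,j)\in\{1,\dots,k\}\times\Omega$. The points $k^{-1}\sum_{l\le k}e_{(l,p_l)}$, for $p\in\mathcal C$, are $k^{-1/2}$-separated. Thus
$$N_{k2^s}\big(\sqrt{2k}\big)\ge2^{sk/4}.\tag{13}$$

**Theorem 3.3** *For all $m\ge2$ and $t\ge1$,*
$$\log N_m(t)\ge c\,t^2\log(1+\sqrt m/t).$$
*This is witnessed by vector variational inequalities on polytopes with real-analytic operators.*

*Proof* If $t\le100$, then $\Psi(m,t)\le C\log m$, and $N_m(1)\ge m$ suffices. Let $t>100$.

If $m\le16t^2$, use (12) with
$$k=\min\{\lfloor m/2\rfloor,\lfloor(t/100)^2\rfloor\},\qquad s=\lfloor t/(25\sqrt k)\rfloor\ge4.$$
Here $k\ge cm$, so $sk\ge ct\sqrt m\ge c\Psi(m,t)$.

If $m>16t^2$, use (13) with $k=\lfloor t^2/2\rfloor$ and $s=\lfloor\log_2(m/k)\rfloor\ge4$. Then $sk\ge ct^2\log(m/t^2)\ge c\Psi(m,t)$. □

For two criteria, the solutions are linearly ordered, and Fourier analysis gives the exact rate.

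**Theorem 3.4** *We have*
$$\lim_{t\to\infty}\frac{\log N_2(t)}t=\frac\pi{\sqrt8}.$$
*The lower bound is witnessed by vector variational inequalities on polytopes with real-analytic operators.*

*Proof* In Steps 1 and 2 we prove the upper bound. By (2), we may take $\varepsilon=M=1$ and $\kappa=1/t$.

*Step 1: ordering the solutions.* Let $x,y\in S$ be distinct. Some $i$ has $f_i(x,y)\ge0$. Then $f_i(y,x)<0$, so $f_{3-i}(y,x)\ge0$ and $f_{3-i}(x,y)<0$. Write $x\prec y$ if $i=1$. Exactly one of $x\prec y$ and $y\prec x$ holds, and
$$x\prec y\ \Longrightarrow\ \max\{f_1(y,x),f_2(x,y)\}\le-\|x-y\|^2/t.\tag{14}$$

With the notation of Lemma 3.2, put $a(x)=v_1(x)$ if $\lambda_1(x)\le\lambda_2(x)$, and $a(x)=-v_2(x)$ otherwise. For $y\in K$ we have
$$\begin{aligned}f_1(x,y)<0&\ \Longrightarrow\ \langle a(x),y-x\rangle\le f_1(x,y),\\ f_2(x,y)<0&\ \Longrightarrow\ \langle a(x),y-x\rangle\ge-f_2(x,y).\end{aligned}\tag{15}$$
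Indeed, let $\lambda_1\le\lambda_2$. The first implication is (1). For the second, (6) and (1) give $\lambda_1\langle v_1,y-x\rangle\ge-\lambda_2f_2(x,y)>0$, and we divide by $\lambda_1$. The other case is symmetric.

Suppose that $y_1\prec y_2\prec y_3\prec y_1$, and read indices modulo $3$. By (14) and (15), the numbers
$$d_j^+=\langle a(y_j),y_{j+1}-y_j\rangle,\qquad d_j^-=\langle a(y_j),y_j-y_{j-1}\rangle$$
are positive. Apply (5) to $f_1$ on $\operatorname{conv}\{y_1,y_2,y_3\}$, and write the resulting point as a convex combination $z=\sum_jp_jy_j$. It differs from each $y_j$, because $f_1(y_j,y_{j-1})<0$. Thus $f_1(y_j,z)<0$, and (15) gives
$$p_{j+1}d_j^+<p_{j-1}d_j^-,\qquad j=1,2,3.$$
Hence all $p_j$ are positive and $\prod_jd_j^+<\prod_jd_j^-$. The same argument with $f_2$ gives the opposite inequality. This contradiction shows that $\prec$ is a linear order.

Any finite $1$-separated subset of $S$ can therefore be listed as $x_1,\dots,x_N$ so that, with $a_j=a(x_j)$,
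$$\operatorname{sign}(l-j)\langle a_j,x_l-x_j\rangle\ge\|x_l-x_j\|^2/t.\tag{16}$$
Here $\|a_j\|\le1$. After a translation, we also have $\|x_j\|\le t$.

*Step 2: Fourier analysis.* Since $\pi/\sqrt8>1$, we may assume that $\log N\ge t$. All error terms below are uniform as $t\to\infty$. Extend both sequences with period $N$. Let
$$\hat x(\theta)=\frac1N\sum_{j=1}^Nx_je^{-\mathrm ij\theta},\qquad\theta\in\tfrac{2\pi}N\mathbb Z\cap(-\pi,\pi],$$
and define $\hat a$ likewise. Parseval's identity gives $\sum\|\hat a\|^2\le1$, $\sum\|\hat x\|^2\le t^2$, and
$$V(u):=\frac1N\sum_{j=1}^N\|x_{j+u}-x_j\|^2=2\sum_\theta(1-\cos u\theta)\|\hat x(\theta)\|^2,$$
$$h(u):=\frac1{2N}\sum_{j=1}^N\langle a_j,x_{j+u}-x_{j-u}\rangle=\sum_\theta b(\theta)\sin u\theta.$$
Here $b$ is real and $|b|\le\|\hat a\|\,\|\hat x\|$, so $\sum|b|\le t$.

For $u\ge1$, inequality (16) applies to the pairs $(j,j\pm u)$, except for at most $2u$ pairs that leave $\{1,\dots,N\}$. Each exception loses at most $2t$, since $\operatorname{diam}S\le t$. Thus
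$$V(u)/t\le h(u)+2tu/N.\tag{17}$$

Put $W=\sqrt t$ and $P=\lfloor(\log N)/W\rfloor-1$, and define
$$\Sigma_l=2\sum_{|\theta|\ge e^{-lW}}\|\hat x(\theta)\|^2,\qquad B_l=\sum_{e^{-(l+1)W}\le|\theta|<e^{-lW}}\|\hat a(\theta)\|^2.$$
Let $U=\lceil t\rceil\le N$. The average of $V(j-j')$ over $1\le j,j'\le U$ is at least $1-1/U$. The corresponding average of $1-\cos(j-j')\theta$ equals $1-|U^{-1}\sum_{j\le U}e^{\mathrm ij\theta}|^2$, and is at most $\min\{1,U^2\theta^2/2\}$. Hence $1-1/U\le\Sigma_1+t^2U^2e^{-2W}$, and so
$$1-o(1)\le\Sigma_1\le\Sigma_2\le\dots\le2t^2.\tag{18}$$

Fix $1\le l\le P$, and put $r=1-t^{-3}e^{-lW}$ and $R=1-t^3e^{-(l+1)W}$. For large $t$ we have $0<r<R<1$. Consider
$$G(\theta)=\sum_{u\ge1}\frac{R^u-r^u}u\,e^{\mathrm iu\theta}=\log(1-re^{\mathrm i\theta})-\log(1-Re^{\mathrm i\theta}).$$
It has the following properties.

- $G(0)=W-6\log t$.
- $|\operatorname{Im}G|\le\pi/2$, because the two arguments lie in $(-\pi/2,\pi/2)$ and have the same sign.
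- If $|\theta|\ge e^{-lW}$, then $|G(\theta)|\le\pi t^{-3}$, because $|1-\rho e^{\mathrm i\theta}|\ge|\theta|/\pi$ for $r\le\rho\le R$.
- If $|\theta|<e^{-(l+1)W}$, then $|\operatorname{Im}G(\theta)|\le|\theta|/(1-R)\le t^{-3}$.

Multiply (17) by $(R^u-r^u)/u$ and sum over $u\ge1$. The last term contributes at most $2t/(N(1-R))\le2t^{-2}$. On the left, discard the nonnegative terms with $|\theta|<e^{-lW}$. On the right, apply the Cauchy–Schwarz inequality to the frequencies that occur in $B_l$. We get
$$\frac{W-6\log t-1}t\,\Sigma_l\le\frac\pi{\sqrt8}\sqrt{B_l(\Sigma_{l+1}-\Sigma_l)}+Ct^{-2}.$$

Fix $\delta\in(0,1)$. By (18), all but $O(\delta^{-1}\log t)=o(P)$ indices $l$ satisfy $\Sigma_{l+1}\le(1+\delta)\Sigma_l$. For these indices, division by $\Sigma_l$ gives
$$(1-o(1))\frac Wt\le\frac\pi{\sqrt8}\sqrt{(1+\delta)B_l\big(\Sigma_l^{-1}-\Sigma_{l+1}^{-1}\big)}.$$
Sum over them, and use the Cauchy–Schwarz inequality, $\sum_lB_l\le1$ and (18). Since $PW=(1-o(1))\log N$, we obtain
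$$(1-o(1))\frac{\log N}t\le\frac\pi{\sqrt8}\sqrt{1+\delta}.$$
As $\delta$ is arbitrary, this proves the upper bound.

*Step 3: the matching example.* Fix $0<\delta<1/3$. Let $T$ be large and put $N=\lfloor e^{(1-3\delta)T}\rfloor$. Regard $\mathbb R^N\oplus L^2([0,1-\delta];\mathbb C)$ as a real Hilbert space. With $\chi(s)=e^{T(\delta-s)}$, put
$$x_j=\frac1{\sqrt2}\Big(e_j,\ \frac{e^{\mathrm ij\chi(s)}}{1-s}\Big),\qquad a_j=\big(0,\ \mathrm i\,e^{\mathrm ij\chi(s)}\big),\qquad j=1,\dots,N.$$
These vectors span a finite-dimensional Euclidean space. The $x_j$ are $1$-separated, and $\|a_j\|\le1$.

For $l\ne j$, put $s_0=\delta+T^{-1}\log|l-j|\in[\delta,1-2\delta]$ and $y(s)=e^{T(s_0-s)}$. We claim that, uniformly in $j$ and $l$ as $T\to\infty$,
$$\|x_l-x_j\|^2=1+\int_0^{1-\delta}\frac{1-\cos y(s)}{(1-s)^2}\,ds=\frac1{1-s_0}+o(1),$$
$$T\operatorname{sign}(l-j)\langle a_j,x_l-x_j\rangle=\frac T{\sqrt2}\int_0^{1-\delta}\frac{\sin y(s)}{1-s}\,ds=\frac\pi{\sqrt8\,(1-s_0)}+o(1).$$

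In the first integral, the part $s>s_0$ is $O_\delta(1/T)$, because $1-\cos y\le y$. The cosine term on $s<s_0$ is also $O_\delta(1/T)$, by integration by parts and the boundedness of $\int_1^Yy^{-1}\cos y\,dy$ for $Y\ge1$.

In the second integral, write $T\sin y(s)=-\frac d{ds}\operatorname{Si}(y(s))$, where $\operatorname{Si}(Y)=\int_0^Yy^{-1}\sin y\,dy$, and integrate by parts. The function $\operatorname{Si}(y(s))$ is bounded and converges to $\frac\pi2\mathbf 1_{\{s<s_0\}}$, uniformly when $|s-s_0|$ is bounded below. This proves the claim.

For large $T$, Lemma 3.4 now applies to $v_1(x_j)=a_j$ and $v_2(x_j)=-a_j$, with the natural order and its reverse, and with
$$\kappa=\frac{(1-\delta)\pi}{\sqrt8\,T},\qquad D=\delta^{-1/2}.$$
It gives $\liminf_{t\to\infty}t^{-1}\log N_2(t)\ge(1-3\delta)(1-\delta)\pi/\sqrt8$. Letting $\delta\to0$ completes the proof. □

We can now say how many points must replace the single point in the error bound of [5].

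**Corollary 3.1** *Let $m\ge2$, $t\ge3$ and $\alpha>0$.*

(i) *Every admissible problem with $m$ criteria, modulus $\kappa$, bound $M$ and $M/(\kappa\varepsilon)\le t$ has a set $Y\subseteq S$ with $\log|Y|\le C\Psi(m,t)$ such that*
$$d(x,Y)\le\varepsilon+\sqrt{\vartheta_\alpha(x)/c_\alpha},\qquad\forall x\in K.$$

(ii) *For some such problem and some such $\varepsilon$, every set $Y\subseteq\mathbb R^n$ satisfying this inequality has $\log|Y|\ge c\Psi(m,t)$. This remains true if the square root term is replaced by any function that vanishes on $S$.*

*Proof* For (i), take a maximal $\varepsilon$-separated subset of $S$ and apply Theorems 3.1 and 3.2.

For (ii), apply Theorem 3.3 with $t/3$, and let $\varepsilon$ be one third of the separation obtained. Each of the separated solutions needs its own point of $Y$ within distance $\varepsilon$. Finally, $\Psi(m,t/3)\ge\Psi(m,t)/9$. □

**Remark 3.1** (i) In [5], the $A_i$ are strongly monotone and the $g_i$ are convex. The $F_i$ are convex in the second variable, vanish on the diagonal, and satisfy $F_i(w,x)+F_i(x,y)\le F_i(w,y)$ on $K$. Taking $y=w$ shows that
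$$f_i(x,y)+f_i(y,x)\le-\kappa\|x-y\|^2,\tag{19}$$
which implies (H3). Letting $x\to w$ shows that $F_i(\cdot,y)$ is upper semicontinuous. So these problems are admissible once the $A_i$ are continuous, and Theorem 3.1 answers the question in [5] under this one added hypothesis. The theorem allows every $\alpha>0$, and $c_\alpha$ is at least the constant $\kappa-\alpha(\gamma-\beta)$ of [5].

The added hypothesis cannot simply be omitted. For the strongly monotone operator $A(x)=x-1+2\cdot\mathbf 1_{\{x\ge0\}}$ on $K=\mathbb R$, the solution set is empty.

(ii) Suppose that (19) holds. By (1) and (7), two solutions with the same $\mu(x)\in\Delta_k$ are within distance $2M/(\kappa\sqrt k)$. Taking $k=\lfloor4t^2\rfloor+1$ bounds the number of $\varepsilon$-separated solutions by $(k+1)^{m-1}$. For each fixed $m\ge2$, strong monotonicity and strong pseudomonotonicity thus give the same optimal error bound, but the worst-case number of separated solutions is polynomial in $t$ for the first and exponential for the second.

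(iii) The dimension of our examples grows with $t$, and we do not control the Lipschitz constants of their operators. We make no claim of optimality when either quantity is fixed.

For each $m\ge3$, the lower and upper limits of $t^{-1}\log N_m(t)$ as $t\to\infty$ are both of order $\sqrt m$. We leave open whether they coincide and what their values are.

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
2. Charitha, C, Dutta, J: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6**, 497-510 (2010)
3. Li, J, Mastroeni, G: Vector variational inequalities involving set-valued mappings via scalarization with applications to error bounds for gap functions. J. Optim. Theory Appl. **145**, 355-372 (2010)
4. Sun, XK, Chai, Y: Gap functions and error bounds for generalized vector variational inequalities. Optim. Lett. **8**, 1663-1673 (2014)
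5. Zhang, W, Chen, J, Xu, S, Dong, W: Scalar gap functions and error bounds for generalized mixed vector equilibrium problems with applications. Fixed Point Theory Appl. **2015**, Article ID 169 (2015)
6. Dutta, J, Kesarwani, P, Gupta, S: Gap functions and error bounds for nonsmooth convex vector optimization problem. Optimization **66**, 1807-1836 (2017)
7. Tanabe, H, Fukuda, EH, Yamashita, N: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333
8. Lee, GM, Kim, DS, Lee, BS, Yen, ND: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. **34**, 745-765 (1998)
9. Kha, PT, Khanh, PD: Variational inequalities governed by strongly pseudomonotone operators. arXiv:1807.11292
10. Bednarczuk, EM: Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria. ESAIM Proc. **17**, 9-18 (2007)
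11. Fan, K: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305-310 (1961)
12. Border, KC: A core existence theorem for games without ordered preferences. Econometrica **52**, 1537-1542 (1984)
13. Pisier, G: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980-1981, Exp. 5. École Polytechnique, Palaiseau (1981)
14. Koshevoy, G, Mosler, K: Zonoid trimming for multivariate distributions. Ann. Stat. **25**, 1998-2017 (1997)
15. Eldan, R: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields **176**, 737-755 (2020)
16. Afriat, SN: The construction of utility functions from expenditure data. Int. Econ. Rev. **8**, 67-77 (1967)
17. Kwapień, S, Pełczyński, A: The main triangle projection in matrix spaces and its applications. Stud. Math. **34**, 43-68 (1970)
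18. Schütt, C: Entropy numbers of diagonal operators between symmetric Banach spaces. J. Approx. Theory **40**, 121-128 (1984)
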